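\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\X}{\mathcal X}
\newcommand{\HC}{\mathcal H}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\R}{\mathbb R}
\newcommand{\Mup}{\mathsf M^{+}}
\newcommand{\Mlo}{\mathsf M^{-}}
\DeclareMathOperator{\VC}{VC}
\DeclareMathOperator{\ThD}{ThD}
\DeclareMathOperator{\ExThD}{ExThD}
\DeclareMathOperator{\clos}{clos}

\title{Selective Echoes:\\ Minimax Rates against Stochastic Replay Adversaries}
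\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle\vspace{-40pt}

\begin{abstract}
A model trained on machine-labelled data may be shown its own earlier predictions in place of the truth. Dmitriev, Franck, Heinzler and Sanyal formalised this as online learning with a \emph{replay adversary}. They showed that the Extended Threshold dimension $\ExThD(\HC)$ gives the mistake bound for adaptively chosen instances, and left the i.i.d.\ case open for general classes.

We determine the optimal rate in that case, up to a factor $\sqrt{\log T}$ for every fixed class, and up to a universal constant in the worst case over classes of VC dimension $d\ge6$. For every class of VC dimension $d$, a deterministic learner that does not know the distribution makes $O(\sqrt{dT\log(eT/d)})$ expected mistakes in $T\ge d$ rounds. This is optimal for halfspaces in $\R^d$, $d\ge 6$. For every class, every learner, even a randomised one, makes $\Omega(\min\{\ExThD(\HC),\sqrt T\})$ mistakes; the previous lower bound had $\log T$ in place of $\sqrt T$. Hence every class has rate $\Theta(1)$, $\widetilde\Theta(\sqrt T)$ or $\Theta(T)$, and the VC dimension decides whether the rate is sublinear. The lower bound also shows that the logarithmic upper bounds stated earlier for thresholds and intersection-closed classes do not hold. We replace them with tight ones.
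\end{abstract}

\section{Introduction}

Labels used to train a model are now often written by its predecessors. For generative models, this feedback is known to degrade performance~\cite{SSZ24}. For classifiers, Dmitriev, Franck, Heinzler and Sanyal~\cite{DFHS25} proposed the \emph{replay setting}. Each label comes either from the target concept or from a hypothesis that the learner announced earlier. The learner is not told which, and is charged only for contradicting correct labels.

They give two theorems on mistake bounds for general classes. When the adversary chooses the instances, the optimal bound is $\Theta(\ExThD(\HC))$, and a closure algorithm attains it. When the instances are i.i.d., deterministic learners make $\Omega(\min\{\ExThD(\HC),\log T\})$ mistakes, and a tight bound is posed as an open problem. Since $\ExThD$ is already infinite for thresholds on the real line, the second case is the relevant one for most familiar classes. For halfspaces, it was not known whether $o(T)$ mistakes are possible.

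Our main result (Theorem~\ref{thm:main}) is that, for a class of VC dimension $d\le T$, the optimal expected number of mistakes on i.i.d.\ instances lies between
\[
\Omega\bigl(d+\min\{\ExThD(\HC),\sqrt T\}\bigr)
\qquad\text{and}\qquad
\min\Bigl\{\ExThD(\HC),\ O\bigl(\sqrt{dT\log(eT/d)}\bigr)\Bigr\}.
\]
Halfspaces attain the upper bound, including its logarithm (Theorem~\ref{thm:half}). The lower bound strengthens both lower bounds of~\cite{DFHS25}. It raises $\log T$ to $\sqrt T$. It also shows that, once $T\ge\ExThD(\HC)^2$, the full adaptive bound $\Omega(\ExThD(\HC))$ can be forced on randomised learners with i.i.d.\ instances and a target fixed in advance.

Our lower bound contradicts the upper bounds $O(\log T)$ for thresholds and $O(d\log T)$ for intersection-closed classes stated in~\cite{DFHS25}. Their proofs assume that the worst adversary for the closure algorithm reveals every true label. An adversary does much better by using replays to \emph{hide} most labels, as a short example in Section~\ref{sec:thresh} shows. Their upper bound for adaptive adversaries is unaffected.

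The general upper bound needs a different kind of learner. A closure algorithm changes its prediction at a point only when it is certain, because after a change either label can be replayed there. For some VC classes this caution costs $\Omega(T)$ mistakes. Our learner makes uncertain changes, but first keeps each point \emph{on probation} for about $\sqrt T$ rounds. The instances that land on points under probation measure the risk being taken, against all possible targets at once.

\medskip\noindent\textbf{Paper Outline:} Table~\ref{tab:results} lists the bounds, and Section~\ref{sec:related} covers earlier work. Section~\ref{sec:tech} defines the model and treats thresholds. Section~\ref{sec:general} presents the algorithms, the results for general classes, and the role of the horizon. Section~\ref{sec:disc} lists open problems. Full proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}.

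\subsection{Related Work}\label{sec:related}

\noindent\textbf{Replay} was introduced in~\cite{DFHS25}, and carried over to language generation in~\cite{RVS26}. From~\cite{DFHS25} we take the model, the dimension $\ExThD$, and the idea of a \emph{trap}: a point at which the learner has announced both labels while the true one is still undetermined. Our $\sqrt T$-type lower bounds all exploit traps.

\smallskip\noindent\textbf{The Closure Algorithm} is classical~\cite{HSW90}. Hanneke~\cite{Han24} relates the VC and threshold dimensions of closures and version spaces to the star number and the eluder dimension. Our analysis of the algorithm extends the first-moment bound on the longest increasing subsequence~\cite{Ham72}. Our adversary for thresholds selects a monotone subsequence online, as in~\cite{SS81}.

\smallskip\noindent\textbf{Apple Tasting} reveals the label only after a positive prediction~\cite{HLL00}. It also has three possible rates~\cite{RSRT24}. Chase and Mehalel~\cite{CM24} obtain a deterministic $\sqrt{T\log T}$ bound for Littlestone classes by increasing the weights of experts that disagree with an unverified prediction, and our weight update uses the same idea. Under replay, however, one prediction destroys the feedback on an entire set of unknown mass for all later rounds. Probation addresses this difficulty. In a different model, with abstentions, a lower bound built from blocks of rounds and a hidden index appears in~\cite{EG26}.

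\smallskip\noindent\textbf{Sequential Covers} reduce a VC class to finitely many experts when instances are i.i.d.\ from an unknown distribution. Wu, Heidari, Grama and Szpankowski~\cite{WHGS22} built covers of log-size $O(d\log^2T)$, and Wu and Szpankowski~\cite{WS26} recently reached $O(d\log T)$. We need only a weaker, approximate cover. We prove that form directly (Lemma~\ref{lem:experts}), with the dependence $d\log(eT/d)$ that our matching bounds require.

\section{Technical Introduction via Thresholds}\label{sec:tech}

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Hypothesis class} & \textbf{Stated in \cite{DFHS25}} & \textbf{This paper}\\
\midrule
Thresholds on $[N]$ & $\Theta(\min\{N,\log T\})^\dagger$ & $\Theta(\min\{N,\sqrt T\})$ (Thm~\ref{thm:thresh})\\
\midrule
Intersection-closed & $O(\min\{\ThD,d\log T\})^\dagger$ & $O(\min\{\ThD,\sqrt{dT}\})$, attained (Thm~\ref{thm:closure})\\
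\midrule
General & $\Omega(\min\{\ExThD,\log T\})$ & $\Omega(d+\min\{\ExThD,\sqrt T\})$ (Thm~\ref{thm:main})\\
 & no upper bound in terms of $d$ & $O(\sqrt{dT\log(eT/d)})$ (Thm~\ref{thm:main})\\
\midrule
Halfspaces, $d\ge6$ & & $\Theta(\sqrt{dT\log(eT/d)})$ (Thm~\ref{thm:half})\\
\bottomrule
\end{tabular}
\caption{Expected mistakes against stochastic adversaries, for VC dimension $d\le T$. The upper bounds marked $\dagger$ are refuted in Section~\ref{sec:thresh}.}
\label{tab:results}
\end{table}

\noindent\textbf{Notation.} Let $[N]=\{1,\dots,N\}$. We identify a function $h:\X\to\{0,1\}$ with the set on which it equals $1$. Classes $\HC\subseteq2^\X$ have at least two members. Constants hidden by $O$, $\Omega$ and $\Theta$ are universal unless a subscript says otherwise. We make the usual measurability assumptions, which hold automatically for countable $\X$. All lower bounds use finitely supported distributions.

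\subsection{Problem Setting}

\begin{defn}[Stochastic replay adversary, \cite{DFHS25}]
The adversary fixes a distribution $\cD$ on $\X$. The learner knows $\HC$ and $T$, but not $\cD$. In each round $t\in[T]$:
\begin{itemize}\itemsep0pt
\item the learner announces $\hat h_t\in2^\X$;
\item an instance $x_t\sim\cD$ is drawn, independently of everything so far;
\item the adversary chooses a label $y_t$, and the learner sees $(x_t,y_t)$.
\end{itemize}
At the end the adversary must name a target $f^*\in\HC$ with $y_t\in\{f^*(x_t),\hat h_1(x_t),\dots,\hat h_{t-1}(x_t)\}$ for all $t$. The number of mistakes is
\[
\cM_T=\sum_{t=1}^T\I\{\hat h_t(x_t)\ne y_t\text{ and }y_t=f^*(x_t)\}.
\]
An \emph{adaptive} adversary chooses the instances as well.
\end{defn}

The label may depend on $x_t$. The stochastic lower bounds of~\cite{DFHS25} also rely on this. We prove upper bounds against all such adversaries, and lower bounds using a restricted kind.

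\begin{defn}[Minimax mistakes]
An adversary is \emph{committed} if it fixes $f^*$ before the game and plays round $t$, possibly at random, without seeing $\hat h_t$. Let $\Mup_T(\HC)$ be $\inf\sup\E[\cM_T]$ over deterministic learners and all stochastic adversaries. Let $\Mlo_T(\HC)$ be the same quantity over randomised learners and committed stochastic adversaries. Clearly $\Mlo_T(\HC)\le\Mup_T(\HC)$.
\end{defn}

\subsection{Learning Thresholds}\label{sec:thresh}

Let $\HC_N$ consist of the zero function and the functions $\I\{x\ge k\}$, $k\in[N]$, on the domain $[N]$. The conservative strategy of~\cite{DFHS25} starts from $\hat h_1\equiv0$. Whenever it predicts $0$ and sees the label $1$, it moves its threshold down to $x_t$. If all true labels are shown, it errs only at record minima, of which there are $O(\log T)$ in expectation.

Now take $\cD$ uniform, $f^*\equiv1$ and $T=N^2+1$. After the first round, cut time into $N$ windows of length $N$. In window $i$, show the true label if $x_t=N+1-i$, and otherwise replay $\hat h_1(x_t)=0$. Every point below $x_1$ that is drawn during its own window causes a mistake. Therefore
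\[
\E[\cM_T]\ge\Bigl(1-\frac1e\Bigr)\frac{N-1}2=\Omega(\sqrt T).
\]
This is the correct order, and no other learner avoids it.

\begin{thm}[Stochastic Adversary on Thresholds]\label{thm:thresh}
Both $\Mlo_T(\HC_N)$ and $\Mup_T(\HC_N)$ are $\Theta(\min\{N,\sqrt T\})$. More generally, both are $\Theta(\min\{\ExThD(\HC),\sqrt T\})$ for every class of VC dimension $1$.
\end{thm}

\begin{proof}[Proof sketch] (Full proof in Appendix~\ref{app:gen-lower}.)
The mistakes of the conservative strategy form a decreasing subsequence of $x_1,\dots,x_T$, and the longest one has expected length $O(\sqrt T)$. A learner can escape the windows above only by predicting $1$ on a point before that label is certified. This creates a trap of mass $1/N$, which is worth $\Omega(T/N)$ mistakes. The two costs balance at $N\approx\sqrt T$.
\end{proof}

\section{Algorithms for General Classes}\label{sec:general}

\subsection{Closures and the Extended Threshold Dimension}

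For $f\subseteq\X$, the \emph{$f$-representation} of $\HC$ is $\HC^f=\{h\triangle f:h\in\HC\}$. Flipping all hypotheses and labels on $f$ turns the game for $\HC$ into the game for $\HC^f$, with the same mistakes. We write $\overline\HC$ for the class of intersections of nonempty subfamilies of $\HC$. If $S$ is contained in a member of $\HC$, then $\clos(S)$ is the intersection of all such members.

\begin{defn}[Extended Threshold dimension, \cite{DFHS25}]
The Threshold dimension $\ThD(\HC)$ is the supremum of all $k$ for which there are points $z_1,\dots,z_k$ and $h_0,\dots,h_k\in\HC$ with $h_i(z_j)=\I\{j\le i\}$. The Extended Threshold dimension is $\ExThD(\HC)=\min_f\ThD(\overline{\HC^f})$.
\end{defn}

The \emph{closure algorithm} with representation $f$ plays the game for $\HC^f$. It announces the closure of the set of past instances on which it predicted $0$ and saw $1$.

\begin{thm}[Closure Algorithm]\label{thm:closure}
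Against every stochastic adversary, the closure algorithm with representation $f$ satisfies
\[
\E[\cM_T]\le\min\Bigl\{\ThD(\overline{\HC^f}),\ 6\sqrt{\VC(\overline{\HC^f})\,T}\Bigr\}.
\]
Furthermore, for all integers $1\le d\le\min\{L,T\}$ there is an intersection-closed class with $\VC(\HC)=d$, $\ThD(\HC)\le L$ and $\Mlo_T(\HC)=\Omega(\min\{L,\sqrt{dT}\})$.
\end{thm}

The first term of the minimum is from~\cite{DFHS25}. The proof is in Appendices~\ref{app:closure} and~\ref{app:product}. The bound is vacuous for many VC classes. For example, let $\HC$ consist of the singletons of $\mathbb N$ and their complements. Any $f$ is constant on some infinite set, and $\overline{\HC^f}$ shatters every finite subset of that set.

\subsection{Probation Algorithm}

Our learner consults a \emph{branching family of experts}. The family starts as one expert with prior mass $1$. Before each round, every expert may be replaced by finitely many children, which divide its mass among them. Each current expert then announces a function $\X\to\{0,1\}$. Both steps depend only on past instances. An expert $g$ present in round $T$ has a mass $\pi(g)$ and inherits the announcements $g_1,\dots,g_T$ along its line of ancestors.

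\begin{algorithm}[t]
\caption{Probation Algorithm}\label{alg:prob}
\begin{algorithmic}[1]
\State \textbf{Input:} branching family of experts, integer $m\ge1$, tolerance $\theta\in(0,1]$
\State Give the initial expert weight $1$, and set $c(x)\gets0$ for all $x\in\X$
\For{$t=1$ \textbf{to} $T$}
\State If an expert branches, divide its weight in the same proportions as its prior mass
\State $q_t(x)\gets$ fraction of the total weight on experts that announce $0$ at $x$
\State $U_t\gets\{x:c(x)=m\}$ \Comment{accepted points}
\State $A_t\gets\{x\notin U_t:q_t(x)\le\theta\}$ \Comment{points on probation}
\State Announce $\hat h_t=U_t$ and receive $(x_t,y_t)$
\If{$x_t\in A_t$}
\State double the weight of every expert that announced $0$ at $x_t$
\ElsIf{$x_t\notin U_t$ and $y_t=1$}
\State halve the weight of every expert that announced $0$ at $x_t$
\EndIf
\State $c(x)\gets c(x)+1$ for all $x\in A_t$
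\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:prob} predicts $1$ at a point only after almost all the weight has supported that label in $m$ rounds. Its guarantee depends on how well the experts imitate $\HC$. For $h\in\HC$ and a finite nonempty $\cC\subseteq\HC$, define the random variables
\[
\kappa(h)=\min_g\Bigl(\ln\frac1{\pi(g)}+\bigl|\{t:g_t(x_t)\ne h(x_t)\}\bigr|\Bigr),
\qquad
\Delta=\max_{h'\in\HC}\min_{h\in\cC}\bigl|\{t:h'(x_t)\ne h(x_t)\}\bigr|,
\]
and put $K(\cC)=\ln|\cC|+\E[\Delta+\max_{h\in\cC}\kappa(h)]$. The set $\cC$ is used only in the analysis. It may depend on $\cD$, but not on the sample.

\begin{lem}[Probation]\label{lem:prob}
For every stochastic adversary and every $\cC$, Algorithm~\ref{alg:prob} satisfies
\[
\E[\cM_T]\le3m+3\theta T+K(\cC)\Bigl(2+\frac2\theta+\frac{6T}m\Bigr).
\]
\end{lem}

\begin{proof}[Proof sketch] (Full proof in Appendix~\ref{app:prob}.)
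No point spends more than $m$ rounds on probation, so at most $m$ instances land there in expectation. Each accepted point has spent exactly $m$ rounds there. Hence, if the wrongly accepted points have mass $\varepsilon$, the expert imitating $f^*$ is doubled about $\varepsilon m$ times or more. The total weight grows by a factor of at most about $e^{\theta m}$, which forces $\varepsilon\lesssim\theta+K/m$. Each halving round removes a fraction at least $\theta/2$ of the weight, so there are $O(m+K/\theta)$ of them.
\end{proof}

\begin{lem}[Experts for a VC class]\label{lem:experts}
If $\VC(\HC)=d\le T$, there is a deterministic branching family of experts such that, for every $\cD$, some $\cC$ has $K(\cC)=O(d\log(eT/d))$.
\end{lem}

\noindent The proof is in Appendix~\ref{app:experts}.

\subsection{Stochastic Adversary}

\begin{thm}[General Classes]\label{thm:main}
If $\VC(\HC)=d\le T$, then
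\[
\Mup_T(\HC)\le\min\Bigl\{\ExThD(\HC),\ O\bigl(\sqrt{dT\log(eT/d)}\bigr)\Bigr\}.
\]
Furthermore, for every $\HC$ and every $T\ge1$,
\[
\Mlo_T(\HC)=\Omega\bigl(\min\{\VC(\HC),T\}+\min\{\ExThD(\HC),\sqrt T\}\bigr),
\]
and committed adaptive adversaries force $\Omega(\min\{\ExThD(\HC),T\})$ expected mistakes on every randomised learner.
\end{thm}

\begin{proof}[Proof of the upper bound]
The term $\ExThD(\HC)$ comes from Theorem~\ref{thm:closure}. For the other term, let $K_0=d\ln(eT/d)$, so that $1\le K_0\le T$. Run Algorithm~\ref{alg:prob} with the experts of Lemma~\ref{lem:experts}, $\theta=\sqrt{K_0/T}$ and $m=\lceil\sqrt{K_0T}\rceil$. Every term in Lemma~\ref{lem:prob} is then $O(\sqrt{K_0T})$.
\end{proof}

The lower bounds are proved in Appendix~\ref{app:gen-lower}. The logarithm in the upper bound is absent for intersection-closed classes, but it cannot be removed in general.

\begin{thm}[Halfspaces]\label{thm:half}
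Let $T\ge d\ge6$, and let $\HC=\{x\mapsto\I\{\langle w,x\rangle>0\}:w\in\R^d\}$, a class of VC dimension $d$. Both $\Mlo_T(\HC)$ and $\Mup_T(\HC)$ are $\Theta(\sqrt{dT\log(eT/d)})$.
\end{thm}

\begin{proof}[Proof sketch] (Full proof in Appendix~\ref{app:half}.)
On a planar grid, let the target be either the whole grid or the complement of a line, where lines have mass at most $\varepsilon$. The adversary hides half of the labels at random. After $c\,\varepsilon^{-1}\log(1/\varepsilon)$ rounds, a typical point still lies on many plausible lines. This is the effect behind the logarithm in the size of $\varepsilon$-nets~\cite{KPW92}. A learner that waits errs in a constant fraction of those rounds, and a learner that does not wait loses $\Omega(\varepsilon T)$. A product of $\lfloor d/6\rfloor$ such games embeds into halfspaces.
\end{proof}

Theorems~\ref{thm:thresh}, \ref{thm:main} and~\ref{thm:half} together give the following classification.

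\begin{cor}[Trichotomy]
Fix $\HC$, and let $\mathsf M_T$ denote either $\Mlo_T(\HC)$ or $\Mup_T(\HC)$. As $T\to\infty$:
\begin{enumerate}\itemsep0pt
\item if $\ExThD(\HC)<\infty$, then $\mathsf M_T=\Theta(\ExThD(\HC))$;
\item if $\ExThD(\HC)=\infty$ and $\VC(\HC)<\infty$, then $\Omega(\sqrt T)\le\mathsf M_T\le O_\HC(\sqrt{T\log T})$;
\item if $\VC(\HC)=\infty$, then $\mathsf M_T=\Theta(T)$.
\end{enumerate}
Both ends of the second range occur, for thresholds on $\R$ and for halfspaces in $\R^6$ respectively.
\end{cor}

\subsection{Note on Known vs.\ Unknown Horizon}

Algorithm~\ref{alg:prob} is tuned using $T$. The doubling trick does not remove this dependence, because hypotheses announced before a restart can still be replayed. In fact no method removes it.

\begin{thm}[Unknown Horizon]\label{thm:horizon}
Let $s=\min_f\VC(\overline{\HC^f})$. If $s<\infty$, a learner that is not given $T$ achieves $\E[\cM_T]\le6\sqrt{sT}$ for all $T$. If $s=\infty$, every randomised learner that is not given $T$ has $\liminf_{T\to\infty}T^{-1}\sup\E[\cM_T]>0$, where the supremum is over committed stochastic adversaries.
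\end{thm}

The proof is in Appendix~\ref{app:horizon}. The quantity $s$ is essentially the minimum star number of~\cite{Han24}. For singletons and their complements, the rate is thus $\widetilde\Theta(\sqrt T)$ with a known horizon and linear without one.

\section{Discussion and Open Problems}\label{sec:disc}

Replay lets an adversary repeat old errors, and it also lets the adversary choose which true labels are seen. The second power makes i.i.d.\ instances as hard as adaptive ones once $T\ge\ExThD(\HC)^2$. Even so, a learner that knows the horizon can learn every VC class, provided it tolerates traps of small mass.

\medskip\noindent\textbf{Open questions.} For an individual class in the middle regime, our bounds differ by a factor of up to $\sqrt{d\log(eT/d)}$. We do not know which parameter determines the exact rate, or whether the logarithm is needed already in VC dimension $2$. Algorithm~\ref{alg:prob} is improper and uses a number of experts exponential in $d$. Which classes have proper or efficient learners with sublinear mistakes remains open.

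\medskip\noindent\textbf{Extensions of the model.} Probation needs the distribution during the waiting period to match the distribution afterwards. It would be interesting to know how much drift can be tolerated, and what the rates become for smoothed adversaries.

\appendix

\section{Appendix: Upper Bounds}\label{app:upper}

\subsection{Closure Algorithm}\label{app:closure}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:closure}]
Assume $f\equiv0$, and let $s=\VC(\overline\HC)\ge1$. The announced sets increase, so a label $1$ outside $\hat h_t$ cannot be a replay. By induction, $\hat h_t\subseteq f^*$ for all $t$. Every mistake therefore has $x_t\in f^*\setminus\hat h_t$ and triggers an update.

Call a sequence $z_1,\dots,z_k$ \emph{escaping} if it lies in a member of $\HC$ and $z_i\notin\clos(\{z_1,\dots,z_{i-1}\})$ for every $i$. The instances of the first $k$ mistakes form an escaping sequence. The closures of its prefixes show that $k\le\ThD(\overline\HC)$, which is the first bound.

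In a tuple contained in a member of $\HC$, call an entry \emph{exposed} if it is outside the closure of the other entries. Exposed entries are distinct points. The closure of any set of exposed entries contains no further exposed entry. So $\overline\HC$ shatters the exposed entries, and there are at most $s$ of them.

The last entry of an escaping sequence is exposed, and deleting it leaves an escaping sequence. Hence at most $s^k$ of the $k!$ orderings of any $k$-tuple are escaping. By exchangeability and a union bound over subsequences of $x_1,\dots,x_T$,
\[
\Pr(\cM_T\ge k)\le\binom Tk\frac{s^k}{k!}\le\Bigl(\frac{e^2sT}{k^2}\Bigr)^k.
\]
This is at most $4^{-k}$ for $k\ge2e\sqrt{sT}$. Summing over $k$ gives $\E[\cM_T]\le2e\sqrt{sT}+1/3\le6\sqrt{sT}$.
\end{proof}

\subsection{Probation Algorithm}\label{app:prob}

\begin{proof}[Proof of Lemma~\ref{lem:prob}]
The sets $U_t$ and $A_t$ are determined before $x_t$ is drawn. The sets $U_t$ increase, so a label $1$ outside $U_t$ is always true. The counters give, for all $x$ and $t$,
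\begin{equation}\label{eq:counter}
m\,\I\{x\in U_t\}\le\sum_{i=1}^T\I\{x\in A_i\}\le m.
\end{equation}
Let $\alpha$ be the number of rounds with $x_t\in A_t$ (doubling rounds). Let $\beta$ be the number with $x_t\notin U_t\cup A_t$ and $y_t=1$ (halving rounds). For $h\in\HC$, put
\[
P(h)=|\{t:x_t\in A_t\setminus h\}|,\qquad Q(h)=|\{t:x_t\in U_t\setminus h\}|.
\]
A mistake inside $U_t$ has $f^*(x_t)=0$, and a mistake outside $U_t$ has $y_t=1$. Thus
\begin{equation}\label{eq:split}
\cM_T\le\alpha+\beta+Q(f^*).
\end{equation}
By~\eqref{eq:counter}, $\E[\alpha]=\E\sum_t\cD(A_t)\le m$.

\medskip\noindent\emph{(i) The weights.} Let $\Gamma=\Delta+\max_{h\in\cC}\kappa(h)$. Choose $h^*\in\cC$ that differs from $f^*$ in at most $\Delta$ rounds, and an expert $g$ attaining $\kappa(h^*)$. An expert that always agreed with $f^*$ would be doubled $P(f^*)$ times and never halved. Each disagreement with $f^*$ costs at most a factor $2$. So the final weight of $g$ is at least $2^{P(f^*)}e^{-\Gamma}$.

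A doubling round multiplies the total weight by $1+q_t(x_t)\le e^\theta$. A halving round multiplies it by $1-q_t(x_t)/2\le e^{-\theta/2}$. Branching preserves it. Comparing the weight of $g$ with the total gives
\begin{equation}\label{eq:potential}
P(f^*)\ln2+\theta\beta/2\le\theta\alpha+\Gamma.
\end{equation}
In particular, $\E[\alpha+\beta]\le3m+2K(\cC)/\theta$.

\medskip\noindent\emph{(ii) Counts and masses.} Let $S_t$ be any sets determined before $x_t$ is drawn. Write $Z=\sum_t\I\{x_t\in S_t\}$ and $\mu=\sum_t\cD(S_t)$. Since $1-p/2\le e^{-p/2}$ and $1+p\le e^p$, conditioning round by round gives
\[
\E\exp(\mu/2-Z\ln2)\le1,\qquad\E\exp(Z\ln2-\mu)\le1.
\]
Apply these with $S_t=A_t\setminus h$ and $S_t=U_t\setminus h$ respectively, and sum over $h\in\cC$. By Jensen's inequality, each of
\[
\Xi_1=\max_{h\in\cC}\Bigl(\tfrac12\sum_t\cD(A_t\setminus h)-P(h)\ln2\Bigr),\qquad
\Xi_2=\max_{h\in\cC}\Bigl(Q(h)\ln2-\sum_t\cD(U_t\setminus h)\Bigr)
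\]
has expectation at most $\ln|\cC|$.

\medskip\noindent\emph{(iii) Wrongly accepted points.} Integrating the left inequality of~\eqref{eq:counter} over $\X\setminus h^*$ gives $\cD(U_t\setminus h^*)\le m^{-1}\sum_i\cD(A_i\setminus h^*)$. Using $P(h^*)\le P(f^*)+\Delta$ and~\eqref{eq:potential}, we get
\[
Q(h^*)\ln2\le\Xi_2+\frac{2T}m\bigl(\Xi_1+P(h^*)\ln2\bigr)\le\Xi_2+\frac{2T}m\bigl(\Xi_1+\theta\alpha+2\Gamma\bigr).
\]
This holds for every outcome of the game, so it does not matter that $f^*$ and $h^*$ are chosen at the end. Take expectations, and use $Q(f^*)\le Q(h^*)+\Delta$ and $1/\ln2\le3/2$:
\[
\E[Q(f^*)]\le2K(\cC)+3\theta T+6TK(\cC)/m.
\]
Together with~\eqref{eq:split} and step (i), this proves the lemma.
\end{proof}

\subsection{Experts for a VC Class}\label{app:experts}

Write $\Pi(V,S)$ for the number of labellings of a finite sequence $S$ by a class $V$. We use three known facts about a class $V$ of VC dimension at most $d$, where $d\ge1$.
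\begin{itemize}\itemsep0pt
\item \emph{Sauer's lemma.} If $|S|\ge d$, then $\Pi(V,S)\le(e|S|/d)^d$.
\item \emph{Edge density}~\cite{HLW94}. At most $d\,\Pi(V,S)$ unordered pairs of these labellings differ in exactly one position.
\item \emph{Optimal PAC learning}~\cite{Han16}. There are a universal $C_0\ge1$ and a deterministic rule with the following property. Given $n$ i.i.d.\ points from any $\cD$, labelled by any $h\in V$, the rule returns a function whose error $\varepsilon$ under $\cD$ satisfies $\Pr(n\varepsilon/C_0>d+u)\le e^{-u}$ for all $u\ge0$.
\end{itemize}

\begin{lem}\label{lem:growth}
Let $V$ be nonempty with $\VC(V)\le d$. Let $S$ be an i.i.d.\ sequence of length $n'$, and let $S'$ consist of its first $n\ge1$ entries. Then $\E[\Pi(V,S)/\Pi(V,S')]\le(n'/n)^{2d}$.
\end{lem}

\begin{proof}
By exchangeability, we may fix $S$ and obtain $S'$ by deleting uniformly random positions one at a time. Suppose the current sequence $R$ has length $i$. Let $p_j\Pi(V,R)$ be the number of pairs of labellings that differ only at position $j$. Then $p_j\le1/2$, and $\sum_jp_j\le d$ by edge density. Deleting position $j$ divides the number of labellings by $1/(1-p_j)\le1+2p_j$. The conditional expectation of this ratio is at most $1+2d/i$. Finally, $\prod_{i=n+1}^{n'}(1+2d/i)\le(n'/n)^{2d}$.
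\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:experts}]
\emph{(i) Construction.} Cut the instance sequence into consecutive blocks $B_1,B_2,\dots$, where $B_j$ has length $2n_j$ and $n_j=2^{j-1}d$. Let $Z_j$ and $Z'_j$ be the first and second halves of $B_j$. Define $J\ge0$ so that round $T$ lies in $B_{J+1}$. Then $J\le\log_2(1+T/(2d))$. For the analysis, complete the last block with further i.i.d.\ points.

During $B_{j+1}$ there is one expert for each labelling $p$ of $Z_1,\dots,Z_j$ realised by $\HC$. Let $\HC_p$ be the set of hypotheses consistent with $p$. For $j\ge1$, this expert announces the output of the optimal PAC rule for $\HC$ on $Z_j$, labelled by $p$. For $j=0$, the single expert announces the zero function. When block $B_j$ ends, each expert $p$ branches into its extensions $p'$ to $Z_j$, with masses
\[
\pi(p')=\pi(p)\,\frac{\Pi(\HC_{p'},Z'_j)}{\Pi(\HC_p,B_j)}.
\]
These masses sum to $\pi(p)$, as one sees by grouping the labellings of $B_j$ according to their restriction to $Z_j$.

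\medskip\noindent\emph{(ii) A fixed hypothesis.} Fix $h\in\HC$, and let $g$ be the expert whose labels agree with $h$. Let $V_j$ be the set of hypotheses that agree with $h$ on $Z_1,\dots,Z_j$, with $V_0=\HC$. For $j\in[J]$, let $\nu_j$ be the number of disagreements between $g$ and $h$ on $B_{j+1}$, and put
\[
\rho_j=\frac{\Pi(V_j,Z'_jB_{j+1})}{\Pi(V_j,Z'_j)}\ge1,
\]
where $Z'_jB_{j+1}$ is the concatenation. Pairing each denominator below with the next numerator gives
\[
\frac1{\pi(g)}=\prod_{j=1}^J\frac{\Pi(V_{j-1},B_j)}{\Pi(V_j,Z'_j)}\le\Pi(\HC,B_1)\prod_{j=1}^J\rho_j.
\]
Since $|B_1|=2d$, it follows that $\kappa(h)\le4d+\sum_{j=1}^J(\ln\rho_j+\nu_j)$.

Let $\cF_j$ be the $\sigma$-field generated by $B_1,\dots,B_j$. Given $\cF_{j-1}$ and $Z_j$, the class $V_j$ is fixed, and $Z'_jB_{j+1}$ is i.i.d.\ of length $5n_j$. Lemma~\ref{lem:growth} gives $\E[\rho_j\mid\cF_{j-1}]\le25^d$.

Define $\lambda\in(0,1)$ by $4C_0(e^\lambda-1)=1/2$, and let $\varepsilon_j$ be the error of the function trained on $Z_j$. Given $\cF_j$, the variable $\nu_j$ is binomial with parameters $4n_j$ and $\varepsilon_j$. The PAC bound yields
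\[
\E[e^{\lambda\nu_j}\mid\cF_{j-1}]\le\E\exp\bigl(n_j\varepsilon_j/(2C_0)\bigr)\le2e^{d/2}\le25^d.
\]
Split each of the sums $\sum_j\ln\rho_j$ and $\sum_j\nu_j$ by the parity of $j$. Both $\rho_j$ and $\nu_j$ are $\cF_{j+1}$-measurable, and $\rho_j^\lambda\le\rho_j$. Successive conditioning therefore gives $\E e^{\lambda\Sigma}\le25^{dJ}$ for each of the four resulting sums $\Sigma$. By H\"older's inequality, $\E e^{\lambda\kappa(h)/4}\le e^d25^{dJ}$. For any fixed finite $\cC$, Jensen's inequality now gives
\begin{equation}\label{eq:kappa}
\E\max_{h\in\cC}\kappa(h)\le\frac4\lambda\bigl(\ln|\cC|+d+dJ\ln25\bigr).
\end{equation}

\noindent\emph{(iii) Choice of $\cC$.} Draw an independent sample $x'_1,\dots,x'_T$ from $\cD$, and let $\cC$ contain one hypothesis for each of its labellings. Then $|\cC|\le(eT/d)^d$. If $\Delta\ge k$, two hypotheses agree on every $x'_t$ and disagree on $x_t$ for at least $k$ values of $t$.

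Fix all $2T$ points, and swap each pair $(x_t,x'_t)$ independently with probability $1/2$. A given pair of labellings has the above property with probability at most $2^{-k}$. Thus $\Pr(\Delta\ge k)\le(2eT/d)^{2d}2^{-k}$, and
\[
\E[\Delta]\le2d\log_2(2eT/d)+2.
\]
Fix a value of the second sample for which this bound holds conditionally. The resulting $\cC$ is nonrandom, and~\eqref{eq:kappa} gives $K(\cC)=O(d\log(eT/d))$.
\end{proof}

\section{Appendix: Lower Bounds}\label{app:lower}

\subsection{General Classes}\label{app:gen-lower}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:main}]
\emph{(i) The VC term.} Let $\cD$ be uniform on a shattered set of size $d$. Choose the labels of the target on this set uniformly at random, and never replay. In each round $t\le\lceil d/2\rceil$, the instance is new with probability at least $1/2$, and the learner then errs with probability $1/2$. Hence $\Mlo_T(\HC)\ge\min\{d,T\}/8$. In particular, $\Mlo_T(\HC)\ge1/8$ for all $\HC$ and $T$.

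\medskip\noindent\emph{(ii) The distribution.} Let $k=\min\{\ExThD(\HC)-1,\lfloor\sqrt{T/10}\rfloor\}$. If $k=0$, then $\min\{\ExThD(\HC),\sqrt T\}\le\sqrt{10}$, and step (i) suffices. Otherwise it is enough to force $k/26$ expected mistakes.

Fix a randomised learner, and let $f(x)$ be a most likely value of $\hat h_1(x)$. Passing to $\HC^f$, we may assume
\begin{equation}\label{eq:majority}
\Pr(\hat h_1(x)=0)\ge1/2\qquad\text{for all }x\in\X.
\end{equation}
We have $\ThD(\overline\HC)\ge k+1$, and each witness set is an intersection of members of $\HC$. So there are points $z_0,\dots,z_k$ and hypotheses $h_1,\dots,h_{k+1}\in\HC$ such that $h_j$ contains $z_0,\dots,z_{j-1}$, and $z_j\notin h_j$ for $j\le k$.

Let $\cD$ give mass $1/2$ to $z_0$ and mass $1/(2k)$ to each other $z_i$. Divide rounds $2,\dots,4k^2+1$ into consecutive windows $I_1,\dots,I_k$ of length $4k$. At least $T/2$ rounds remain, and we call them \emph{final}. Let $E_j$ be the event that $\hat h_1(z_j)=0$ and $\hat h_t(z_j)=1$ for some $t\le\max I_j$.

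\medskip\noindent\emph{(iii) The labels.} For $j\in[k+1]$, define a labelling rule $R_j$. If $x_1\ne z_0$, it always shows true labels. If $x_1=z_0$, it sets $y_1=1$ and continues as follows:
\begin{itemize}\itemsep0pt
\item if $t\in I_i$ for some $i<j$, and $x_t=z_i$, then $y_t=1$;
\item if $j\le k$, round $t$ is final, $x_t=z_j$ and $E_j$ has occurred, then $y_t$ is a fair coin;
\item in all other cases, $y_t=\hat h_1(x_t)$.
\end{itemize}
On $E_j$, both values of the coin are replays. So $R_j$ is legal for both targets $h_j$ and $h_{k+1}$. Given $x_1=z_0$, the transcript has the same law for these two targets. For $j\le k$, let $p_j=\Pr(E_j\mid x_1=z_0)$ under $R_j$.

\medskip\noindent\textbf{First case:} $p_j\ge1/8$ for some $j$. Under $R_j$, the expected number of final rounds in which the coin is used and contradicts the learner is at least
\[
\frac12\cdot\frac18\cdot\frac T2\cdot\frac1{4k}=\frac T{128k}.
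\]
Each such round is a mistake for one of $h_j$ and $h_{k+1}$, since they differ at $z_j$. One of these targets therefore gives at least $T/(256k)\ge k/26$ expected mistakes.

\medskip\noindent\textbf{Second case:} $p_j<1/8$ for all $j$. Use $R_{k+1}$ with target $h_{k+1}$, and condition on $x_1=z_0$. Let $\tau_j$ be the first round of $I_j$ with instance $z_j$. It fails to exist with probability at most $e^{-2}<1/4$.

Run $R_j$ and $R_{k+1}$ with the same instances and the same internal randomness of the learner. They give the same labels before $\tau_j$, so $\hat h_{\tau_j}$ is the same in both runs. Suppose that $\hat h_1(z_j)=0$, that $\tau_j$ exists, and that $E_j$ fails under $R_j$. Then the learner errs in round $\tau_j$ under $R_{k+1}$. By~\eqref{eq:majority}, this has probability at least $1/2-1/4-1/8=1/8$. Summing over $j$ and removing the conditioning gives at least $k/16$ expected mistakes.

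\medskip\noindent\emph{(iv) Adaptive adversaries.} Take $k=\min\{\ExThD(\HC),\lfloor T/2\rfloor\}-1$. Again step (i) covers the case $k\le0$. Use the same rules, with $x_1=z_0$, $I_i=\{i+1\}$ and $x_{i+1}=z_i$. Under $R_j$ with $j\le k$, play $z_j$ in every final round; under $R_{k+1}$, play $z_0$. The first case now gives at least $T/64$ expected mistakes, and the second at least $3k/8$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:thresh}]
Let $\VC(\HC)=1$ and $f\in\HC$. Then $\VC(\overline{\HC^f})=1$, as noted in~\cite{DFHS25} on the basis of~\cite{Ben15}. Indeed, if $\overline{\HC^f}$ shattered two points, then $\HC^f$ would realise the labellings $11$, $10$ and $01$ on them, and $\emptyset\in\HC^f$ realises $00$. Theorem~\ref{thm:closure} gives $\Mup_T(\HC)\le6\sqrt T$, and Theorem~\ref{thm:main} gives the remaining bounds.

For thresholds, any $f$ is constant on at least $N/2$ points, and $\HC_N^f$ restricts to a full chain on those points. Hence $N/2\le\ExThD(\HC_N)\le N$.
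\end{proof}

\subsection{Products of Classes}\label{app:product}

Let $\HC^{\otimes r}$ be the class of functions on $r$ disjoint copies of $\X$ whose restriction to each copy belongs to $\HC$.

\begin{lem}\label{lem:product}
If $\X$ is finite and $T\ge r$, then $\Mlo_T(\HC^{\otimes r})\ge\frac r2\,\Mlo_{\lfloor T/r\rfloor}(\HC)$.
\end{lem}

\begin{proof}
Let $n=\lfloor T/r\rfloor$ and $0<v<\Mlo_n(\HC)$. The $n$-round game has finitely many deterministic learners. By the minimax theorem, some finite mixture of committed adversaries forces at least $v$ expected mistakes on every learner.

Draw one adversary from this mixture for each copy, independently. Combine their targets, and average their distributions. Adversary $i$ labels the first $n$ instances that fall in copy $i$. It is shown only those rounds, with the hypotheses restricted to copy $i$. Later instances in that copy receive true labels. This defines a mixture of legal committed adversaries for the product.

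Condition on the sequence of copies visited, which is independent of the adversaries drawn. Suppose copy $i$ is visited at least $n$ times. The given learner, together with a simulation of the other copies, is a randomised learner for the $n$-round game against adversary $i$. It therefore makes at least $v$ expected mistakes on copy $i$. The number of visits is binomial with mean $T/r$, so it is at least $n$ with probability at least $1/2$~\cite{KB80}. Sum over $i$, and let $v$ tend to $\Mlo_n(\HC)$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:closure}]
Take $\HC_N^{\otimes d}$ with $N=\lfloor L/d\rfloor$. This class is intersection-closed and has VC dimension $d$. Its domain has at most $L$ points, which bounds its Threshold dimension. Lemma~\ref{lem:product} and Theorem~\ref{thm:thresh} give the lower bound $\Omega(d\min\{N,\sqrt{\lfloor T/d\rfloor}\})=\Omega(\min\{L,\sqrt{dT}\})$.
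\end{proof}

\subsection{Halfspaces}\label{app:half}

For an integer $a\ge2$, let $\X_a=[a]\times[a^2]$. Its \emph{lines} are the sets
\[
\ell_{u,v}=\{(i,j)\in\X_a:j=ui+v\},\qquad u\in[a],\quad v\in\{1-a^2,\dots,a^2\}.
\]
We count lines by their indices, so there are $2a^3$ of them, some possibly empty. Each line has at most $a$ points. Each point lies on exactly $a$ lines, and two of these share no other point. Let $\cG_a$ consist of $\emptyset$, $\X_a$, the lines, and their complements.

\begin{lem}\label{lem:lines}
For every $T\ge1$ there is an $a$ with $\Mlo_T(\cG_a)=\Omega(\sqrt{T\log(eT)})$.
\end{lem}

\begin{proof}
Since $\Mlo_T\ge1/8$ always, we may assume that $T$ exceeds a large constant. Put
\[
a=\bigl\lceil(T/\ln T)^{1/4}\bigr\rceil,\qquad n=\bigl\lfloor\tfrac12a^2\ln a\bigr\rfloor.
\]
Both $n$ and $T/a^2$ are $\Theta(\sqrt{T\log T})$, and $n+1\le T/2$. Let $\cD$ be uniform on $\X_a$. Fix a randomised learner, and let $Y=\X_a\setminus\hat h_1$. The class is closed under complements. After flipping all labels if necessary, we may therefore assume $\E[\cD(Y)]\ge1/2$.

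\medskip\noindent\emph{(i) The adversary.} Let $\xi_t$ be independent fair bits, and set $y_1=f^*(x_1)$. For $2\le t\le n+1$, set $y_t=\xi_tf^*(x_t)$ if $x_t\in Y$, and $y_t=1$ otherwise. Let
\[
W=Y\cap(\hat h_1\cup\dots\cup\hat h_{n+1}).
\]
For $t>n+1$, set $y_t=\xi_t$ if $x_t\in W$, and $y_t=\hat h_1(x_t)$ otherwise. Every label is true or a replay, whatever the target.

Write $\E_0$ for expectation under the target $\X_a$, and $\E_\ell$ for expectation under the target $\X_a\setminus\ell$. The labelling rules for these targets differ only at $x_1\in\ell$, and at $x_t\in\ell\cap Y$ for $2\le t\le n+1$. Thus every nonnegative function $F$ of the hypotheses, instances and labels satisfies
\begin{equation}\label{eq:change}
\E_\ell[F]\ge\E_0\bigl[F\,\I\{x_1\notin\ell\}\,L_\ell\bigr],
\qquad
L_\ell=\prod_{t=2}^{n+1}\bigl(1+(1-2y_t)\I\{x_t\in\ell\cap Y\}\bigr).
\end{equation}

\noindent\emph{(ii) A second moment.} Under $\E_0$, given $\hat h_1$ and $x_1$, the pairs $(x_t,y_t)$ for $2\le t\le n+1$ are i.i.d., and $y_t$ is a fair bit when $x_t\in Y$. So $L_\ell$ has conditional mean $1$, and $L_\ell L_{\ell'}$ has conditional mean $(1+\cD(\ell\cap\ell'\cap Y))^n$. For each point $x$,
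\[
\E_0\Bigl(\frac1a\sum_{\ell\ni x}L_\ell-1\Bigr)^2\le\frac{e^{n/a^2}}a+e^{n/a^3}-1\le a^{-1/2}+a^{1/(2a)}-1=:\gamma_a.
\]
Also $\E_0[\I\{x_1\in\ell\}L_\ell]=\cD(\ell)\le a^{-2}$. Put $\Lambda(x)=a^{-1}\sum_{\ell\ni x}\I\{x_1\notin\ell\}L_\ell$. Since $\gamma_a\to0$, for large $T$ we have
\begin{equation}\label{eq:flat}
\E_0\bigl[(1-\Lambda(x))_+\bigr]\le\sqrt{\gamma_a}+a^{-2}\le1/8\qquad\text{for all }x.
\end{equation}

\noindent\emph{(iii) Counting mistakes.} Let $\mu_0=\E_0[\cM_T]$. The learner predicts $0$ on $Y\setminus W$ up to round $n+1$. Counting rounds with $\xi_t=1$ gives
\begin{equation}\label{eq:null}
\mu_0\ge\frac n2\,\E_0\cD(Y\setminus W)+\frac12\sum_{t>n+1}\E_0\cD(W\setminus\hat h_t).
\end{equation}
Let $\mu_1$ be the average of $\E_\ell[\cM_T]$ over the $2a^3$ lines. Under the target $\X_a\setminus\ell$, a round $t>n+1$ with $x_t\in W\cap\hat h_t\cap\ell$ and $\xi_t=0$ is a mistake. By~\eqref{eq:change} and~\eqref{eq:flat},
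\begin{align}
\mu_1&\ge\frac1{4a^3}\sum_{t>n+1}\sum_\ell\E_\ell\cD(W\cap\hat h_t\cap\ell)
\ge\frac1{4a^2}\sum_{t>n+1}\E_0\sum_{x\in W\cap\hat h_t}\cD(\{x\})\Lambda(x)\notag\\
&\ge\frac1{4a^2}\sum_{t>n+1}\Bigl(\E_0\cD(W\cap\hat h_t)-\frac18\Bigr).\label{eq:alt}
\end{align}
If $\E_0\cD(W)\le1/4$, then~\eqref{eq:null} gives $\mu_0\ge n/8$. Otherwise, adding~\eqref{eq:null} and~\eqref{eq:alt} gives
\[
\mu_0+\mu_1\ge\frac{T-n-1}{4a^2}\Bigl(\E_0\cD(W)-\frac18\Bigr)\ge\frac T{64a^2}.
\]
In both cases some fixed target forces at least $\min\{n/8,\,T/(128a^2)\}$ expected mistakes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
The upper bound is Theorem~\ref{thm:main}. For the lower bound, every member of $\cG_a$ is the set on which one of the polynomials $\pm1$ or $\pm((j-ui-v)^2-\frac12)$ is positive. It is therefore a homogeneous halfspace in the features $(1,i,j,i^2,ij,j^2)\in\R^6$.

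Let $r=\lfloor d/6\rfloor$, and give each of $r$ copies of $\X_a$ its own six coordinates of $\R^d$. Halfspaces then realise every member of $\cG_a^{\otimes r}$. So every adversary for that class is also an adversary for halfspaces. We have $r\ge d/12$ and $\lfloor T/r\rfloor\ge T/d$. Choose $a$ by Lemma~\ref{lem:lines} for the horizon $\lfloor T/r\rfloor$. Lemma~\ref{lem:product} gives
\[
\Mlo_T(\HC)\ge\frac r2\,\Mlo_{\lfloor T/r\rfloor}(\cG_a)=\Omega\bigl(\sqrt{dT\log(eT/d)}\bigr).\qedhere
\]
\end{proof}

\subsection{Unknown Horizon}\label{app:horizon}

\begin{proof}[Proof of Theorem~\ref{thm:horizon}]
The closure algorithm does not use $T$, so the first claim follows from Theorem~\ref{thm:closure}.

Let $s=\infty$. Fix a learner, and choose the representation so that~\eqref{eq:majority} holds. The class $\overline\HC$ shatters sets $S$ of every finite size. For each such $S$, some $h_S\in\HC$ contains $S$, and for each $z\in S$ some $h_z\in\HC$ has $h_z\cap S=S\setminus\{z\}$. Consider the run with $\cD$ uniform on $S$, target $h_S$, and true labels. Let $E_{z,t}$ be the event that
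\[
z\notin\{x_1,\dots,x_{t-1}\},\qquad\hat h_1(z)=0,\qquad\hat h_t(z)=1.
\]

\noindent\textbf{First case:} $\Pr(E_{z,t})>0$ for some $S$ with $|S|\ge2$, some $z\in S$ and some $t$. Then $E=E_{z,t}\cap\{x_t\ne z\}$ has probability $p>0$. Its probability is the same under the target $h_z$, because the two targets agree on $S\setminus\{z\}$.

Let the adversary show true labels, except that on $E$ it labels $z$ by fair coins after round $t$. Both values of the coin are replays. On $E$, the transcript has the same law under $h_z$ and $h_S$, and every coin that contradicts the learner is a mistake for one of them. For each $T>t$, one of the two targets thus forces at least $p(T-t)/(4|S|)$ expected mistakes. Here $p$, $t$ and $S$ do not depend on $T$.

\medskip\noindent\textbf{Second case:} all these events have probability zero. Given $T$, take $|S|=4T$. In every round $t\le T$, with probability at least $1/2-1/4$, the instance is new and $\hat h_1(x_t)=0$. On this event $\hat h_t(x_t)=0$ almost surely, which is a mistake. Hence $\E[\cM_T]\ge T/4$.
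\end{proof}

\end{document}
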